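\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,natbib,algorithm,hyperref}
\usepackage[margin=30mm]{geometry}

\newtheorem{innerthm}{Theorem}
\newenvironment{thm}[1]{\renewcommand\theinnerthm{#1}\innerthm}{\endinnerthm}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal N}
\newcommand{\G}{\mathcal G}
\newcommand{\Fi}{\mathcal I}
\newcommand{\Li}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\mumin}{\mu_{\min}}

\begin{document}

\title{The Communication Cost of Distributed Normal Means Problems with Arbitrary Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $M$ machines observes the same unknown vector $\mu\in\R^d$ in independent Gaussian noise, and $\mu$ is known to lie in a set $T$ of $N$ candidates. When $T$ consists of sparse vectors, Amiraz, Krauthgamer and Nadler showed that voting recovers the support with far fewer than $d$ bits, at signal strengths where a single machine fails. We determine the tradeoff between machines and communication for \emph{every} finite set $T$ and every signal strength, up to factors polylogarithmic in $d$, $N$ and $M$. With $b$ bits per machine, the required number of machines is $1/\rho_b^*$, where $\rho_b^*$ is the mass of the top $b$ eigenvalues (on average) of the posterior second moment matrix of \emph{one} machine, under a least favorable prior. The lower bound holds for fully interactive protocols and has a universal constant. The matching algorithm uses $O(\log N)$ rounds. We then compute the exact communication exponent for every fixed planted hypergraph and for random dictionaries. Finally, we settle a question of the same authors on estimation in one round. If the few nonzero entries of $\mu$ are at least $\sqrt{2r\log d}$ and $M=d^\alpha$, then one round of sublinear communication attains the oracle $\ell_2$ risk when $\alpha<r$, and loses a polynomial factor when $r<\alpha<1$.
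\end{abstract}

\section{Introduction}
When data are spread over many machines, the number of bits needed to solve a statistical problem can matter as much as the number of samples. The standard test case is the normal means model, in which machine $i$ holds
\begin{equation}\label{eq:model}
x_i=\mu+\xi_i,\qquad \xi_i\sim\Nor(0,I_d)\ \text{ independent},\qquad i=1,\dots,M.
\end{equation}
By sufficiency and a linear change of variables, this also covers machines with equally many samples and any known nonsingular noise covariance.

Tight communication bounds for this model are known when $\mu$ is unstructured \citep{zhang,gmn,caiwei}, and for the worst-case risk over sparse vectors \citep{bgmnw,han,acst22}. In the sparse case the cost is at least linear in $d$, as it is in the hide-and-seek problem of \citet{shamir}. The hard instances in these works have signals so weak that a machine's own data say little about which coordinates deserve its bits.

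\citet{akn} found that stronger signals behave very differently. Suppose that $\mu$ has a few nonzero entries of size $\sqrt{2r\log d}$, with $r<1$. A single machine almost never finds the support. Yet if enough machines vote for their largest coordinates, a fusion center finds it with about $d^{(1-\sqrt r)^2}$ bits. Moreover, the total cost of their thresholding scheme initially \emph{drops} as machines are added. Voting schemes have since been developed for linear and quantile regression \citep{fonseca,chang}. \citet{akn} asked whether their tradeoff is optimal, and suggested that other problems should behave similarly. This raises a general question: what property of a set of candidate means determines how few bits suffice?

Our main contribution is an answer for all finite sets $T\subset\R^d$, with no assumption of sparsity, symmetry or signal strength. Let one machine look at its observation and choose a subspace of average dimension $b$. Let $\rho_b^*$ be the signal energy that it can capture in this subspace, under the least favorable prior on $T$. We prove that
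\begin{equation}\label{eq:informal}
\text{$M$ machines and $Mb$ bits suffice}\quad\Longleftrightarrow\quad M\rho_b^*\gtrsim1,
\end{equation}
up to factors in $M$ and $b$ that are polylogarithmic in $d$, $M$ and $N=|T|$. An optimization over all interactive protocols thus reduces to an eigenvalue problem for the posterior of one observation.

Neither direction is immediate. For the lower bound, a message can be any nonlinear function of the data, and the likelihood ratios between hypotheses can be enormous. We show that a $b$-bit message is nevertheless no more informative, in a precise sense, than a data-dependent subspace of dimension $O(b)$. For the upper bound, a good subspace may take $bd$ bits to write down. We show that a substitute for it can be announced at about the cost of using it.

The characterization leads to explicit answers. For any fixed hypergraph planted in a noisy array, we obtain the exact communication exponent as a function of the signal strength and the number of machines. It shows that the exponents of \citet{akn} are optimal in their model, whereas for structured supports it can be polynomially cheaper to vote for whole sub-patterns. We also treat a dense example. The same technique resolves the question in Remark~3 of \citet{akn}, of when a single round of sublinear communication attains the oracle $\ell_2$ risk.

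Three limitations should be noted. First, the two sides of \eqref{eq:informal} differ by powers of $\log N$. These are small for very sparse classes, but not for exponentially large ones, although the lower bound itself has no such loss. Second, the general algorithm uses broadcast and public randomness, and we make no claim about its running time. Third, we do not characterize one-round protocols for general $T$.

\paragraph{Paper organization.}
Section~\ref{sec:snr} defines the model and the quantity $\rho_b^*$. Section~\ref{sec:main} states the characterization, describes the algorithm, and derives the explicit exponents. Section~\ref{sec:risk} treats the $\ell_2$ risk in one round. Section~\ref{sec:prev} compares with earlier results and identifies the ideas that we borrow. The proofs are collected in the appendix.

\paragraph{Notation.}
We write $P_\theta=\Nor(\theta,I_d)$, and $\E_\theta$ for expectation over $x\sim P_\theta$. The standard Gaussian upper tail is $\Phi^c$. We let $z_+=\max\{z,0\}$ and $\|u\|_A^2=u^\top Au$, and $\preceq$ denotes the semidefinite order. Logarithms are natural unless marked otherwise. The letters $c,C,c_0,c_1,\dots$ denote positive constants, which are universal except where a dependence is indicated.

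\section{The effective SNR of a bit budget}\label{sec:snr}
Assume that in \eqref{eq:model} the vector $\mu$ lies in a known set $T$ of size $N\ge2$. A \emph{task} is a family $\G$ of subsets of $T$ that covers $T$. The center outputs some $G\in\G$, and succeeds if $\mu\in G$. Singletons correspond to identifying $\mu$. Partitions correspond to support recovery or to testing, and balls correspond to estimation within a given error.

The machines communicate by writing bits on a public board, and may use private and public coins. The board and the public coins determine who writes next, when the protocol stops, and what the center outputs. An \emph{$(M,B)$-protocol} uses at most $M$ machines and never writes more than $B$ bits. Lower bounds in this model apply also to a star topology. At most $B$ machines ever write, and since the observations are i.i.d., they can be relabeled in the order in which they first do so. We may therefore assume that $M\le B$, and we set $b=B/M\ge1$.

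A \emph{rule} is a measurable map $x\mapsto A(x)$ into symmetric matrices with $0\preceq A(x)\preceq I_d$. It can be viewed as the mean of a random orthogonal projection, chosen after seeing $x$, whose expected rank is $\tr A(x)$.

\begin{definition}\label{def:rho}
Let $\nu$ be a prior on $T$ with mean $\bar\mu$. Draw $\mu\sim\nu$ and $x\sim P_\mu$, and define
\begin{equation}\label{eq:rho}
\rho_b(\nu)=\max\left\{\E\|\mu-\bar\mu\|^2_{A(x)}\ :\ A\text{ is a rule},\ \E\tr A(x)\le b\right\}.
\end{equation}
The prior is \emph{hard} if $\nu(G)\le3/4$ for all $G\in\G$. The \emph{effective signal-to-noise ratio} (SNR) $\rho_b^*$ is the infimum of $\rho_b(\nu)$ over hard priors.
\end{definition}

The maximization is explicit. Let $\lambda_1(x),\dots,\lambda_d(x)$ be the eigenvalues of
\[
\Sigma(x)=\E\left[(\mu-\bar\mu)(\mu-\bar\mu)^\top\mid x\right].
\]
The objective in \eqref{eq:rho} equals $\E\tr(A(x)\Sigma(x))$. An optimal rule keeps the eigenvectors whose eigenvalues exceed a threshold, with a fractional weight on ties. Hence
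\begin{equation}\label{eq:eig}
\rho_b(\nu)=\min_{t\ge0}\Big\{tb+\E\sum_{j=1}^d(\lambda_j(x)-t)_+\Big\}.
\end{equation}

Two cases help to interpret this quantity. For $b=d$ it is the total variance of the prior, which is the usual SNR of one observation. For a uniform prior on $\{ae_1,\dots,ae_d\}$, the uncentered version of $\Sigma(x)$ is diagonal, with entries proportional to the posterior probabilities. Thresholding its eigenvalues selects the largest coordinates of $x$, as in the algorithms of \citet{akn}.

\section{Lower bounds and distributed algorithms for general sets of means}\label{sec:main}
The following two theorems make \eqref{eq:informal} precise. They hold for every finite $T$ and every task. Their proofs are in Appendices~\ref{app:lower} and~\ref{app:upper}.

\begin{thm}{1.A}\label{thm:lower}
Assume that some $(M,Mb)$-protocol succeeds with probability at least $4/5$ for every $\mu\in T$. Then
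\[
M\rho_b^*\ge c_0.
\]
More generally, for every hard prior $\nu$ and every $\theta_0\in\R^d$ there is a rule $A$ such that
\begin{equation}\label{eq:strong}
\E\tr A(x)+\E_{\theta_0}\tr A(x)\le b\qquad\text{and}\qquad M\,\E\|\mu-\theta_0\|^2_{A(x)}\ge c_0,
\end{equation}
where $\E$ refers to $\mu\sim\nu$ and $x\sim P_\mu$.
\end{thm}

\begin{thm}{1.B}\label{thm:upper}
Assume that $M\rho_b^*\ge1$ with $M,b\ge1$, and let $\Lambda=\log(dNM)$. Then there is a $(CM\Lambda^3,\,CMb\Lambda^5)$-protocol with $O(\log N)$ rounds that succeeds with probability at least $2/3$ for every $\mu\in T$.
\end{thm}

In a round, any number of machines write messages that depend on their own data and on earlier rounds. The gap between $2/3$ and $4/5$ disappears when $\G$ is a partition, because a majority over $O(\log(1/\delta))$ independent runs has error at most $\delta$. For balls, repetition gives the same improvement with three times the radius.

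We note three consequences for partitions. First, $\rho_b^*/b$ is nonincreasing in $b$, since a rule can be scaled down. At a fixed total budget $B$, the quantity $M\rho^*_{B/M}$ is therefore nondecreasing in $M$, up to $M=B$. This accounts for the benefit of additional machines observed by \citet{akn}: the budget is spent on rarer and larger posterior eigenvalues. Second, if machines are unlimited, then the optimal communication $B^*$ satisfies
\[
c_0/\rho_1^*\ \le\ B^*\ \le\ C\Lambda^5\lceil1/\rho_1^*\rceil ,
\]
with $M=\lceil1/\rho_1^*\rceil$ in the definition of $\Lambda$. Third, arbitrary interaction saves at most polylogarithmic factors over $O(\log N)$ rounds.

For the set $T=\{ae_1,\dots,ae_d\}$ with $a>0$ and $b<d$, Eq.~\eqref{eq:strong} with $\theta_0=0$ and the Neyman--Pearson lemma give the non-asymptotic necessary condition
\[
a^2M\,\Phi^c(t-a)\ge c_0,\qquad\text{where } d\,\Phi^c(t)=b.
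\]
Here $M\Phi^c(t-a)$ is the expected number of votes that the true coordinate would receive from thresholding at level $t$.

\begin{remark}
Some loss of a factor $\log N$ between the two theorems is unavoidable. If the points of $T$ are very far apart, then $\rho_1^*\ge1$, but naming $\mu$ still takes $\Omega(\log N)$ bits.
\end{remark}

\subsection{The scout algorithm}\label{sec:alg}
The algorithm maintains a posterior on $T$ and proceeds in stages. Its basic unit is a \emph{probe}, which is specified by a rule $A$ and a scale $s$. One machine, the \emph{scout}, proposes a subspace. Then $1/s$ fresh machines measure their observations in that subspace, which is enough to separate candidates at squared distance about $s$ there.

The scout cannot afford to write $A(x)$. It writes instead a list of pairs of candidates that $A(x)$ separates, and everyone computes the matrix of maximum entropy that has the announced trace and separates these pairs. We show that a list of length about $\tr A(x)/s$ forces this matrix to separate \emph{all} the pairs that $A(x)$ does. Up to logarithms, that is the number of bits which the measurements cost in any case. Algorithm~\ref{alg:scout} outlines a stage.

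\begin{algorithm}[t]
\caption{One stage of the scout algorithm}\label{alg:scout}
\vspace{4pt}
\textbf{Input} current posterior $\nu$, parameters $M,b$\qquad\textbf{Output} updated posterior\\[4pt]
\textbf{At the fusion center:} Compute from $\nu$ a sequence of probes (Lemma~\ref{lem:stage}). Activate each probe $(A,s)$ with probability $s$, using public coins.\\[4pt]
\textbf{At the scout of each active probe:} Write $\ell=\max\{1,\lceil\tr A(x)\rceil\}$.\\[4pt]
\textbf{At the fusion center:} Accept the longest initial segment of probes that fits the budget.\\[4pt]
\textbf{At the scout of each accepted active probe:} Write a list of pairs from $T$ that determines a substitute $\hat A$ for $A(x)$ (Lemma~\ref{lem:cert}).\\[4pt]
\textbf{At $1/s$ fresh machines for each such probe:} Write one bit about each of $\ell$ randomly chosen eigendirections of $\hat A$ (Lemma~\ref{lem:probe}).\\[4pt]
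\textbf{At the fusion center:} Update $\nu$ by Bayes' rule.
\vspace{4pt}
\end{algorithm}

\subsection{Exact exponents for planted patterns and dictionaries}\label{sec:exp}
Fix $r,\alpha>0$. Let $n\to\infty$, with signal strength $a=\sqrt{2r\log n}$ and $M=\lceil n^\alpha\rceil$ available machines. Let $B^*$ be the least $B$ for which an $(M,B)$-protocol identifies every $\mu\in T$ with probability at least $4/5$. Define
\begin{equation}\label{eq:psi}
\psi_\alpha(v,e)=\max\left\{(\sqrt v-\sqrt{re})_+^2,\ \ v-re-2\sqrt{\alpha re}\right\}.
\end{equation}

Let $H=(V,E)$ be a fixed $k$-uniform hypergraph with no isolated vertices. Index the coordinates by the $k$-subsets of $[n]$, and let $T$ consist of the vectors $a\one_{\iota(E)}$ for all injections $\iota:V\to[n]$. The case $k=1$ is the sparse normal means problem with fixed sparsity, and the case $k=2$ includes planted submatrices. For $U\subsetneq V$, let $E_U$ be the set of edges not contained in $U$. For $F\subseteq E_U$, let $v_U(F)$ be the number of vertices outside $U$ that are covered by $F$.

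\begin{thm}{2.A}\label{thm:pattern}
For the planted pattern $H$ we have $B^*=n^{\beta+o(1)}$, where
\begin{equation}\label{eq:beta}
\beta=\max_{U\subsetneq V}\ \min_{\emptyset\ne F\subseteq E_U}\ \psi_\alpha\big(v_U(F),|F|\big).
\end{equation}
\end{thm}

In \eqref{eq:beta}, the set $U$ is the part of the pattern that has already been found, and $F$ is the cheapest piece to vote for next. The algorithm that attains this exponent is explicit and takes a constant number of rounds. For $k=1$ and $r<1$ the formula gives
\[
\beta=\max\{(1-\sqrt r)^2,\ 1-r-2\sqrt{\alpha r}\}.
\]
Thus the exponents in Theorems~2.B and~2.C of \citet{akn} cannot be improved, even with interaction. For a triangle, with $r<1$ and $\alpha\ge3$, it gives
\[
\beta=\min\{(\sqrt2-\sqrt r)^2,\ 3(1-\sqrt r)^2\}.
\]
Below $r\approx0.19$ the machines should vote for single entries, and above it for whole triangles.

The next example has no sparse coordinates.

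\begin{thm}{2.B}\label{thm:dict}
Let $d=\lceil n^\gamma\rceil$ with $\gamma>0$ fixed. Let $T=\{aw_1,\dots,aw_n\}$, where the $w_j$ are independent uniform unit vectors in $\R^d$ that are known to all machines. With probability tending to one over the $w_j$,
\[
B^*=n^{\min\{\gamma,\ \psi_\alpha(1,1)\}+o(1)}.
\]
\end{thm}

The two terms correspond to sending whole observations and to voting. No protocol has a smaller exponent than the better of the two. Both theorems are proved in Appendix~\ref{app:exp}.

\section{One-round algorithms with small $\ell_2$ risk}\label{sec:risk}
We now return to sparse vectors with unknown amplitudes. Fix $r\in(0,1)$ and let $\mumin=\sqrt{2r\log d}$. Let $\Theta$ be the set of vectors with at most $K$ nonzero entries, each in $[\mumin,d]$. An oracle that knows the support and averages all the data has worst-case risk $K/M$. \citet{akn} approach this risk by finding the support in one round and averaging over it in a second. They ask whether one round of sublinear communication is enough.

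In a one-round protocol, each machine sends a single prefix-free message that depends only on its data and the coins. As in their thresholding algorithm, we count bits in expectation. Let $\mathcal R(M,b)$ be the infimum of $\sup_{\mu\in\Theta}\E\|\hat\mu-\mu\|^2$ over one-round protocols whose expected total length is at most $Mb$ for each $\mu\in\Theta$.

\begin{thm}{3}\label{thm:risk}
Fix $\gamma\in(0,1)$. Let $b=d^\gamma$ and $1\le K\le b/\log^2d$, and set $g=(\sqrt{1-\gamma}-\sqrt r)_+^2$.
\begin{enumerate}
\item[(i)] If $M=\lceil d^\alpha\rceil$ with $\alpha>g$ fixed, then $\mathcal R(M,b)=\frac KM\,d^{\,g+o(1)}$.
\item[(ii)] If $\gamma>1-r$ and $30\log d\le M\le d^{O(1)}$, then $\mathcal R(M,b)=(1+o(1))\frac KM$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:risk}. To see how the theorem answers the question, let $K$ be polylogarithmic in $d$ and let $M=\lceil d^\alpha\rceil$ with $0<\alpha<1$. If $\alpha<r$, choose $\gamma\in(1-r,1-\alpha)$. Then one round with $o(d)$ bits attains the oracle risk, including its constant. If $\alpha>r$, take $\gamma=1-\alpha$. Then every one-round protocol with at most $d$ bits exceeds the oracle risk by a factor of at least $d^{(\sqrt\alpha-\sqrt r)^2-o(1)}$. The second round of \citet{akn} is therefore necessary in this range.

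\section{Relation to previous works}\label{sec:prev}
\subsection{Lower bounds and characterizations}
The distributed data processing inequality of \citet{bgmnw} loses a factor equal to a bound on the likelihood ratio, and it is applied through a direct sum over coordinates. \citet{ghps} recently extended it to mixtures. Their framework requires a bounded averaged likelihood ratio and a partition of the coordinates into blocks, and it yields memory lower bounds for several planted problems. Other frameworks are due to \citet{dagan}, \citet{han}, \citet{acst23} and \citet{dudeja}. These methods apply beyond Gaussian noise. Their tightness, however, is established one problem at a time. Theorem~\ref{thm:lower} needs neither a likelihood ratio bound nor a product structure, and Theorem~\ref{thm:upper} shows that it is tight for all $T$ at once, up to powers of $\Lambda$.

The closest general characterizations that we know of pass through statistical queries \citep{svw,feldman}. They cover arbitrary distributions, but they lose polynomial factors, as well as a factor exponential in the message length. They therefore cannot distinguish a cost of $d$ from a cost of $d^{(1-\sqrt r)^2}$. \citet{acst22} separate interactive from one-round estimation at weak signals, by a logarithmic factor for sparse vectors and by a polynomial factor for block-sparse ones. Theorem~\ref{thm:risk} shows a polynomial cost of one round at strong signals, already for $K=1$.

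\subsection{Techniques}
Our lower bound uses two known ingredients. One is the inequality of \citet{jayram}, in the form given by \citet{bgmnw}. The other is the bound on the trace of the Fisher information of a short message \citep{han,barnes}. The new step is to apply the trace bound to only part of the noise, conditionally on the rest, along the rotation of Maurey and Pisier \citep{pisier}. This produces a rule that a single machine can evaluate, at the cost of a universal constant.

Describing a matrix by a short list of violated constraints follows the simulation of quantum messages by \citet{aaronson} and the maximum entropy approximation of \citet{lrs}. Iterating a step that gains information under the current posterior, and then applying the minimax theorem, is a standard device. The moment computation for planted patterns is modeled on \citet{jor}, and max--min formulas over subgraphs also govern centralized recovery \citep{lprz}. The algorithms in Theorems~\ref{thm:pattern}, \ref{thm:dict} and~\ref{thm:risk} build on the thresholding and voting scheme of \citet{akn}. In particular, they proposed sending the values that pass the threshold, and anticipated that correcting their bias should work for $M=O(\log d)$.

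\appendix
\section{Proofs}
The affinity of two distributions is $\int\sqrt{dP\,dQ}$, and their squared Hellinger distance is $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$. We use the following standard facts. Affinity is multiplicative over independent experiments. The distance $h$ is a metric, and $h^2$ is jointly convex and does not increase under processing. Finally, $h^2\le\TV\le\sqrt2\,h$. A transcript includes the public coins. We write $WP$ for the law of $W(x)$ when $x\sim P$, and $|y|$ for the length of a string $y$.

\begin{lemma}[{\citealp[Theorem 7]{jayram}; \citealp[Lemma 2]{bgmnw}}]\label{lem:jayram}
Fix a protocol and two input distributions $P,Q$. Let $\Pi_P$ and $\Pi_Q$ be the laws of the transcript when the inputs are i.i.d.\ from $P$ and from $Q$, respectively. Let $\Pi_i$ be its law when the inputs are independent, machine $i$ draws from $P$, and all others draw from $Q$. Then
\[
h^2(\Pi_P,\Pi_Q)\le C_0\sum_ih^2(\Pi_i,\Pi_Q).
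\]
\end{lemma}
The version with public coins follows from the version without them by conditioning.

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Call $W:\R^d\to\{0,1\}^*$ an \emph{encoder} if it is measurable and its range is prefix-free. Let $\Fi_W(\theta)$ be the Fisher information matrix of the family $WP_\theta$. For $\sigma\in(0,1]$ and $z\in\R^d$, define
\begin{equation}\label{eq:Asigma}
A_\sigma(z)=\E\left[\E[Z\mid Y]\,\E[Z\mid Y]^\top\right],\qquad Y=W(z+\sigma Z),\quad Z\sim\Nor(0,I_d).
\end{equation}

\begin{lemma}\label{lem:split}
We have $0\preceq A_\sigma(z)\preceq I_d$ and $\tr A_\sigma(z)\le2\,\E|W(z+\sigma Z)|$. Moreover, with $\xi\sim\Nor(0,I_d)$,
\begin{equation}\label{eq:split}
\Fi_W(\theta)\preceq\sigma^{-2}\,\E A_\sigma\big(\theta+\sqrt{1-\sigma^2}\,\xi\big).
\end{equation}
\end{lemma}
\begin{proof}
The first claim is Jensen's inequality. Let $y$ be a message of probability $q>0$, and let $v=\E[Z\mid Y=y]$. Then
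\[
\exp(\|v\|^2)\le\E[\exp\langle v,Z\rangle\mid Y=y]\le\exp(\|v\|^2/2)/q,
\]
so $\|v\|^2\le2\log(1/q)$. The trace is thus at most twice the entropy of $Y$, and by Kraft's inequality this entropy is at most $\E|Y|$.

For \eqref{eq:split}, take $\xi$ and $Z$ independent, and put $\zeta=\sqrt{1-\sigma^2}\,\xi+\sigma Z$ and $Y=W(\theta+\zeta)$. The score of $Y$ at $\theta$ is $\E[\zeta\mid Y]$. Since $\E[Z\mid\zeta]=\sigma\zeta$, the score equals $\sigma^{-1}\E[Z\mid Y]$. By Jensen's inequality, the second moment matrix of $\E[Z\mid Y]$ is dominated by that of $\E[Z\mid Y,\xi]$. The latter is the expectation in \eqref{eq:split}.
\end{proof}

The next lemma is the key step. It integrates \eqref{eq:split} along a path whose speed cancels the factor $\sigma^{-2}$. Fix $\theta_0\in\R^d$ and define
\[
\tilde P_\theta=\frac2\pi\int_0^{\pi/2}P_{\theta_0+\sin\varphi\,(\theta-\theta_0)}\,d\varphi .
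\]

\begin{lemma}\label{lem:rule}
For every encoder $W$ with finite range there is a rule $A$ such that, for all $\theta\in\R^d$ and $s\in[0,1]$,
\[
h^2\big(WP_{\theta_0},WP_{\theta_0+s(\theta-\theta_0)}\big)\le\tfrac13\,\E_\theta\|\theta-\theta_0\|^2_{A(x)},
\qquad
\E_\theta\tr A(x)\le2\,\E_{x\sim\tilde P_\theta}|W(x)|.
\]
\end{lemma}
\begin{proof}
Let
\[
A(x)=\frac2\pi\int_0^{\pi/2}A_{\cos\varphi}\big(\theta_0+\sin\varphi\,(x-\theta_0)\big)\,d\varphi .
\]
This is a rule, and it does not depend on $\theta$. Put $u=\theta-\theta_0$ and $\theta_\varphi=\theta_0+u\sin\varphi$. When $x=\theta+\xi$, the argument of $A_{\cos\varphi}$ is $\theta_\varphi+\xi\sin\varphi$. Adding $Z\cos\varphi$ to it gives a sample from $P_{\theta_\varphi}$, so the trace bound follows from Lemma~\ref{lem:split}.

Let $p_\varphi$ be the probability vector of $WP_{\theta_\varphi}$. It is smooth in $\varphi$, and its support does not depend on $\varphi$. The velocity of $\theta_\varphi$ is $u\cos\varphi$. Hence \eqref{eq:split} with $\sigma=\cos\varphi$ gives
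\[
\Big\|\frac{d}{d\varphi}\sqrt{p_\varphi}\Big\|^2=\frac{\cos^2\varphi}4\,u^\top\Fi_W(\theta_\varphi)u\le\frac14\,\E\,u^\top A_{\cos\varphi}(\theta_\varphi+\xi\sin\varphi)\,u .
\]
Integrating and applying the Cauchy--Schwarz inequality, for every $\varphi\in[0,\pi/2]$ we get
\[
h^2(p_0,p_\varphi)=\frac12\|\sqrt{p_\varphi}-\sqrt{p_0}\|^2\le\frac12\Big(\frac\pi2\Big)^2\frac14\,\E_\theta\|u\|^2_{A(x)}.
\]
It remains to note that $\pi^2/32<1/3$.
\end{proof}

\paragraph{Proof of the theorem.}
It suffices to prove \eqref{eq:strong}, since the first claim follows by taking $\theta_0=\bar\mu$. We compare the true inputs with i.i.d.\ inputs from
\[
Q=\tfrac12P_{\theta_0}+\tfrac12\E_{\mu\sim\nu}\tilde P_\mu .
\]
This choice will control message lengths along all the paths used in Lemma~\ref{lem:rule}. Under $\Pi_Q$ the output is independent of $\mu\sim\nu$, so it is correct with probability at most $3/4$. Under $\Pi_{P_\mu}$ it is correct with probability at least $4/5$. Hence $\E\TV(\Pi_{P_\mu},\Pi_Q)\ge1/20$, and
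\begin{equation}\label{eq:far}
\E\,h^2(\Pi_{P_\mu},\Pi_Q)\ge1/800 .
\end{equation}

Fix a machine $i$. Let $\omega$ consist of all the coins and of the inputs of the other machines, drawn from $Q$. Let $W_{i,\omega}(x)$ be the string of all bits that machine $i$ writes on input $x$. Given $\omega$, the run is determined step by step by these bits, and so is the decision to stop. Thus $W_{i,\omega}$ is an encoder with finite range, and the transcript is a function of $\omega$ and $W_{i,\omega}(x)$.

Let $A_{i,\omega}$ be the rule given by Lemma~\ref{lem:rule}, and define
\[
A=\frac1{4M}\sum_{i=1}^M\E_\omega A_{i,\omega}.
\]
Since $\tilde P_{\theta_0}=P_{\theta_0}$,
\[
\E\tr A(x)+\E_{\theta_0}\tr A(x)\le\frac1M\sum_i\E_\omega\E_{x\sim Q}|W_{i,\omega}(x)|\le b .
\]
The last step holds because the sum is the expected length of the board when all inputs are drawn from $Q$.

Next, fix $i$ and $\omega$, and write $W=W_{i,\omega}$ and $\Delta=\E\|\mu-\theta_0\|^2_{A_{i,\omega}(x)}$. Lemma~\ref{lem:rule} gives $\E h^2(WP_\mu,WP_{\theta_0})\le\Delta/3$. Together with convexity, it also gives $h^2(WQ,WP_{\theta_0})\le\Delta/3$. By the triangle inequality, $\E h^2(WP_\mu,WQ)\le4\Delta/3$. Lemma~\ref{lem:jayram} and data processing now yield
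\[
\E\,h^2(\Pi_{P_\mu},\Pi_Q)\le C_0\sum_i\E_\omega\E\,h^2(W_{i,\omega}P_\mu,W_{i,\omega}Q)\le\frac{16C_0}3\,M\,\E\|\mu-\theta_0\|^2_{A(x)} .
\]
Comparing with \eqref{eq:far} completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Let $R^2=32\log(100N)$. The protocol begins with one machine writing the index of the point $\hat\theta\in T$ nearest to its observation. A candidate $\theta$ is at least as close as $\mu$ with probability at most $\exp(-\|\theta-\mu\|^2/8)$. Hence, with probability at least $0.99$, the vector $\mu$ lies in
\[
T_0=\{\theta\in T:\|\theta-\hat\theta\|\le R/2\}.
\]
All later steps use fresh machines. It therefore suffices to construct, for each fixed $T_0\subseteq T$ of diameter at most $R$, a protocol that succeeds with probability at least $0.68$ for every $\mu\in T_0$. Let
\[
\mathcal U=\{(\theta-\theta')/R:\theta,\theta'\in T_0\}.
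\]
This set lies in the unit ball, and each of its elements can be named with $O(\log N)$ bits.

\paragraph{Describing a subspace.}
Fix $s\in(0,1]$ and $\ell\in[d]$. Let $\mathcal A_\ell=\{A:0\preceq A\preceq I_d,\ \tr A=\ell\}$. Write $\tilde A=A+(s/d)I_d$, and consider the strictly convex function $\Psi(A)=\tr(\tilde A\log\tilde A)$. For $\Li\subseteq\mathcal U$, let $\hat A(\Li)$ be the minimizer of $\Psi$ over
\[
\{A\in\mathcal A_\ell:\|u\|_A^2\ge s\text{ for all }u\in\Li\},
\]
whenever this set is nonempty.

We use the monotonicity of quantum relative entropy under measurements \citep{lindblad}. If $X,Y$ are positive definite with the same trace and $0\preceq O\preceq I_d$, then $\tr X(\log X-\log Y)$ is at least the relative entropy of the pair $(\tr OX,\tr(I_d-O)X)$ with respect to $(\tr OY,\tr(I_d-O)Y)$. Since $p\log(p/q)-p+q\ge(\sqrt p-\sqrt q)^2$, this implies
\begin{equation}\label{eq:lindblad}
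\tr X(\log X-\log Y)\ge\big(\sqrt{\tr OX}-\sqrt{\tr OY}\big)^2 .
\end{equation}

\begin{lemma}\label{lem:cert}
For every $A\in\mathcal A_\ell$ there is a list $\Li\subseteq\mathcal U$ of size at most $64(\ell/s)\log(2d/s)$ such that, for all $u\in\mathcal U$,
\[
\|u\|_A^2\ge s\quad\Longrightarrow\quad\|u\|^2_{\hat A(\Li)}\ge s/2 .
\]
\end{lemma}
\begin{proof}
Start from the empty list. While some $u$ violates the implication, add it to the list. The matrix $A$ remains feasible throughout. Let $A_0$ and $A_1$ be the minimizers before and after adding $u$. The matrix $A_1$ is feasible for the problem solved by $A_0$, and the two have equal traces. First-order optimality thus gives $\tr((\tilde A_1-\tilde A_0)\log\tilde A_0)\ge0$. Let $\kappa=s\|u\|^2/d\le s$. By \eqref{eq:lindblad} with $O=uu^\top$,
\[
\Psi(A_1)-\Psi(A_0)\ge\tr\tilde A_1(\log\tilde A_1-\log\tilde A_0)\ge\big(\sqrt{s+\kappa}-\sqrt{s/2+\kappa}\big)^2\ge\frac s{32}.
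\]
On $\mathcal A_\ell$, the eigenvalues of $\tilde A$ lie in $[s/d,2]$ and sum to $\ell+s\le2\ell$. Hence $\Psi$ varies by at most $2\ell\log(2d/s)$, which bounds the number of additions.
\end{proof}

\paragraph{Probes.}
We now specify the probe $(A,s)$, where $1/s$ is an integer. With probability $1-s$, decided by public coins, it is inactive and nothing is written. Otherwise it takes three rounds.
\begin{enumerate}
\item The scout, holding $x$, writes $\ell=\max\{1,\lceil\tr A(x)\rceil\}$.
\item The scout raises eigenvalues of $A(x)$ to obtain $A'\in\mathcal A_\ell$ with $A'\succeq A(x)$. It writes the list $\Li$ that Lemma~\ref{lem:cert} gives for $A'$. Let $\hat A=\hat A(\Li)$.
\item Each of $1/s$ fresh machines independently does the following. Public coins select $\ell$ orthonormal eigenvectors $v_1,\dots,v_\ell$ of $\hat A$ so that $\E\sum_jv_jv_j^\top=\hat A$. This is possible because a vector in $[0,1]^d$ with sum $\ell$ is a convex combination of binary vectors with sum $\ell$. Public coins also select independent uniform phases $\varphi_j\in\{0,\pi/2\}$. The machine, holding $x'$, writes $\ell$ conditionally independent bits. The $j$-th bit equals one with probability $\frac12\big(1+\cos(\langle v_j,x'\rangle/R+\varphi_j)\big)$.
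\end{enumerate}
The \emph{price} of the probe is $(\ell+b)/s$ if it is active, and zero otherwise. It is known after the first round. We denote by $h(\theta,\theta')$ the Hellinger distance between the transcripts of the probe under the means $\theta$ and $\theta'$.

\begin{lemma}\label{lem:probe}
Let $\eta=c_1/(M\Lambda^2)$ for a small enough $c_1$. For every hard prior $\nu$ on $T_0$ there is a probe such that
\[
\E_{\mu,\mu'\sim\nu}\,h^2(\mu,\mu')\ge\eta ,
\]
where $\mu,\mu'$ are independent, and whose expected price under $\nu$ is at most $3b$. If its price is $p$, then its last two rounds use at most $p/b$ fresh machines and $O(p\Lambda^2)$ bits.
\end{lemma}
\begin{proof}
Let $A$ attain $\rho_b(\nu)$, which is at least $1/M$. Let $x\sim P_\mu$ and $z=\|\mu-\mu'\|^2_{A(x)}/R^2\in[0,1]$. Jensen's inequality in $\mu'$ gives $\E z\ge1/(MR^2)$. With $J=\lceil\log_2(2MR^2)\rceil$ we have
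\[
z\le2^{-J}+\sum_{j=1}^J2^{-j}\one\{z\ge2^{-j}\}.
\]
Hence some $s\in\{2^{-1},\dots,2^{-J}\}$ satisfies
\begin{equation}\label{eq:scale}
s\Pr[z\ge s]\ge\frac1{2MR^2J}.
\end{equation}
Take the probe $(A,s)$. Its expected price is $\E\ell+b\le2b+1\le3b$. Both $R^2$ and $J$ are $O(\Lambda)$, so the bounds on machines and bits follow from Lemma~\ref{lem:cert}.

Fix $\theta,\theta'\in T_0$ and let $u=(\theta-\theta')/R$. Under $P_\theta$, the bit with direction $v$ and phase $\varphi$ has mean
\[
\tfrac12\big(1+e^{-1/(2R^2)}\cos(\langle v,\theta\rangle/R+\varphi)\big).
\]
The squared difference between its means under $\theta$ and $\theta'$, averaged over the two phases, is
\[
\tfrac14e^{-1/R^2}\big(1-\cos\langle v,u\rangle\big)\ge\langle v,u\rangle^2/10 .
\]
Here we used $|\langle v,u\rangle|\le1$ and $R^2>100$. The pair consisting of the phase and the bit therefore has affinity at most $1-\langle v,u\rangle^2/20$. Bits in orthogonal directions are independent. Since $\sum_j\langle v_j,u\rangle^2\le1$, the affinity for one fresh machine is at most
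\[
\E\exp\Big(-\sum_j\langle v_j,u\rangle^2/20\Big)\le1-\|u\|^2_{\hat A}/40 .
\]

Let $y$ denote the activation coin together with the scout's messages, and let $q$ and $q'$ be its laws under $\theta$ and $\theta'$. Let $f(y)\le1$ be the affinity of the third round given $y$. If the probe is active and $\|u\|^2_{A(x)}\ge s$, then $\|u\|^2_{\hat A}\ge s/2$, and so $f(y)\le(1-s/80)^{1/s}\le e^{-1/80}$. By the Cauchy--Schwarz inequality,
\begin{align*}
\big(1-h^2(\theta,\theta')\big)^2&=\Big(\sum_y\sqrt{q(y)q'(y)}\,f(y)\Big)^2\le\sum_yq(y)f(y)^2\\
&\le1-(1-e^{-1/40})\,s\,P_\theta\big(\|u\|^2_{A(x)}\ge s\big).
\end{align*}
Thus $h^2(\theta,\theta')\ge c\,s\,P_\theta(\|u\|^2_{A(x)}\ge s)$. Averaging and using \eqref{eq:scale} proves the lemma.
\end{proof}

\paragraph{Stages.}
Repeating a single probe may keep separating the same few pairs. We avoid this by designing each probe for the candidates that the previous ones leave unresolved. The design uses no data, so all the probes can run in parallel.

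\begin{lemma}\label{lem:stage}
Let $\nu$ be a prior on $T_0$ with $\nu(G)\le0.7$ for all $G\in\G$. There is a three-round protocol with $O(1/\eta)$ machines and $O(b\Lambda^2/\eta)$ bits whose transcript has mutual information at least $c_2$ with $\mu\sim\nu$.
\end{lemma}
\begin{proof}
We construct independent probes recursively. Let $h_t$ be the Hellinger distance of the $t$-th probe, let $D_t=h_1^2+\dots+h_t^2$, and set
\[
T_t=\big\{\theta\in T_0:\ \nu\{\theta':D_t(\theta,\theta')\le1\}>1/2\big\}.
\]
These sets decrease, starting from $T_0$. As long as $\nu(T_t)\ge0.95$, the prior $\nu$ conditioned on $T_t$ is hard, because $0.7/0.95<3/4$. We let probe $t+1$ be the one that Lemma~\ref{lem:probe} gives for this conditional prior.

The function $\sqrt{D_t}$ satisfies the triangle inequality. Any two points of $T_t$ are within distance one of a common point, so $D_t\le4$ on $T_t\times T_t$. Since $h_{t+1}^2\le1$, each new probe increases $\E_{\mu,\mu'\sim\nu}\min\{D_t(\mu,\mu'),5\}$ by at least $0.95^2\eta$. The construction therefore ends after $m\le6/\eta$ probes, with $\nu(T_m)<0.95$.

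Run the first round of all $m$ probes. Then complete the longest initial segment whose total price is at most $3000bm$. By Lemma~\ref{lem:probe}, this respects the stated bounds on machines and bits. Let $S_\theta$ be the law of the resulting transcript.

For $\theta\notin T_m$, let $t(\theta)$ be the first $t$ with $\theta\notin T_t$. Let $\varepsilon(\theta)$ be the probability under $\theta$ that the first $t(\theta)$ probes have total price above $3000bm$. Now $t\le t(\theta)$ implies $\theta\in T_{t-1}$, and probe $t$ has expected price at most $3b$ given $\mu\in T_{t-1}$. Markov's inequality thus gives
\[
\sum_{\theta\notin T_m}\nu(\theta)\varepsilon(\theta)\le0.001 .
\]

Fix $\theta\notin T_m$. A set of $\theta'$ of mass at least $1/2$ has $D_{t(\theta)}(\theta,\theta')>1$. For such $\theta'$, the first $t(\theta)$ probes, if all completed, have affinity at most $1/e$. So some event determined by them is more likely under $\theta$ than under $\theta'$ by at least $0.6$. Intersect it with the event that these probes fit the budget. The intersection can be read from the actual transcript, and hence
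\[
\TV(S_\theta,S_{\theta'})\ge0.6-\varepsilon(\theta).
\]
It follows that $\E\TV(S_\mu,S_{\mu'})\ge0.05\cdot0.5\cdot0.6-0.001=0.014$. With $\bar S=\E S_\mu$, the triangle inequality gives $\E\TV(S_\mu,\bar S)\ge0.007$. By Pinsker's inequality, the mutual information is at least $2(0.007)^2$.
\end{proof}

\paragraph{Proof of the theorem.}
Fix any prior on $T_0$. While every $G\in\G$ has posterior mass at most $0.7$, apply Lemma~\ref{lem:stage} to the current posterior, with fresh machines. Once some $G$ has larger mass, output it. By the chain rule, the expected number of stages is at most $(\log N)/c_2$. Stop in any case after $\lceil100(\log N)/c_2\rceil$ stages. The average success probability is then at least $0.99\cdot0.7>0.69$. The protocol uses $O(\log N)$ rounds, $O(M\Lambda^3)$ machines and $O(Mb\Lambda^5)$ bits, and these limits do not depend on the prior.

Consider the vectors of success probabilities, indexed by $T_0$, of all protocols within these limits. They form a bounded set, which is convex because public coins are available. If its closure contained no vector with all entries at least $0.69$, a separating hyperplane would give a prior under which every such protocol has average success below $0.69$. We have just ruled this out. Hence some protocol succeeds with probability at least $0.68$ for every $\mu\in T_0$. Finally, $0.99\cdot0.68>2/3$.\qed

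\subsection{Proofs of Theorems \ref{thm:pattern} and \ref{thm:dict}}\label{app:exp}
In this subsection constants may depend on $H$ and on the fixed exponents. Let $K=|E|$.

\paragraph{Lower bound in Theorem \ref{thm:pattern}.}
We may assume that $\beta>0$. Suppose that $B\le n^{\beta-\varepsilon}$ bits suffice for some fixed $\varepsilon>0$ and arbitrarily large $n$. Put $\alpha'=\min\{\alpha,\beta\}$. We may assume that the protocol uses $m=\min\{M,B\}\le2n^{\alpha'}$ machines, and we set $b=B/m\ge1$.

Let $U$ attain the maximum in \eqref{eq:beta}. For every nonempty $F\subseteq E_U$, with $v=v_U(F)$ and $e=|F|$, we have
\begin{equation}\label{eq:gap}
re+2\sqrt{re\alpha'}\le v-\beta .
\end{equation}
Indeed, one of the two terms in \eqref{eq:psi} is at least $\beta$. If it is the second, use $\alpha'\le\alpha$. If it is the first, square the inequality $\sqrt v\ge\sqrt{re}+\sqrt\beta$ and use $\alpha'\le\beta$.

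Fix $\iota$ on $U$ and extend it to a uniformly random injection. For large $n$ the resulting prior is hard, since some vertex that is not isolated has a random image. Let $\theta_0=a\one_{\iota(E\setminus E_U)}$, which is not random, and let $A$ be the rule from \eqref{eq:strong}. Since $A$ is positive semidefinite,
\begin{equation}\label{eq:diag}
c_0\le m\,\E\|\mu-\theta_0\|^2_{A(x)}\le mKa^2\,\E\sum_{j\in\iota(E_U)}A_{jj}(x).
\end{equation}

For a set $S$ of coordinates let $L_S(x)=\prod_{j\in S}\exp(ax_j-a^2/2)$. Then $dP_\mu/dP_{\theta_0}=L_{\iota(E_U)}$. Define the event
\[
\mathcal E_\iota=\big\{L_{\iota(F)}\le n^{v_U(F)-\beta+\varepsilon/3}\text{ for all nonempty }F\subseteq E_U\big\}.
\]
Under $P_\mu$ we have $\log L_{\iota(F)}\sim\Nor(re\log n,\,2re\log n)$. This variable exceeds $(re+2\sqrt{re(\alpha'+\delta)})\log n$ with probability at most $n^{-\alpha'-\delta}$. Choose $\delta$ so that $2\sqrt{rK\delta}=\varepsilon/3$. Then \eqref{eq:gap} gives
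\begin{equation}\label{eq:trunc}
P_\mu(\mathcal E_\iota^c)\le2^Kn^{-\alpha'-\delta}.
\end{equation}

Let $q_j(x)=\E_\iota[\one\{j\in\iota(E_U)\}\,L_{\iota(E_U)}(x)\,\one_{\mathcal E_\iota}(x)]$. We claim that for each fixed integer $t\ge1$,
\begin{equation}\label{eq:moment}
\E_{\theta_0}q_j^t\le C_t\,n^{t(-\beta+\varepsilon/3)}.
\end{equation}
Expand $q_j^t$ using independent copies $\iota_1,\dots,\iota_t$. Condition on $\iota_1,\dots,\iota_{t-1}$ and on the coordinates of $x$ in
\[
D=\{j\}\cup\bigcup_{i<t}\iota_i(E_U).
\]
This fixes the first $t-1$ factors. The last factor vanishes unless $F=\{f\in E_U:\iota_t(f)\in D\}$ is nonempty. In that case it is at most $n^{v_U(F)-\beta+\varepsilon/3}L_{\iota_t(E_U\setminus F)}$, and the likelihood ratio here has conditional mean one. A given $F$ occurs with probability $O(n^{-v_U(F)})$, because $v_U(F)$ vertices must land in a set of bounded size. Summing over $F$, the last factor has conditional mean $O(n^{-\beta+\varepsilon/3})$. Induction on $t$ proves \eqref{eq:moment}.

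Put $\lambda=n^{-\beta+2\varepsilon/3}$ and fix $t>3k/\varepsilon$. Since $0\le A_{jj}\le1$, we have $q_jA_{jj}\le\lambda A_{jj}+q_j^t/\lambda^{t-1}$. Hence for large $n$,
\[
\sum_j\E_{\theta_0}[q_jA_{jj}]\le\lambda b+n^k\lambda C_tn^{-t\varepsilon/3}\le2\lambda b .
\]
The left side is the contribution of $\mathcal E_\iota$ to the last expectation in \eqref{eq:diag}. Together with \eqref{eq:trunc}, this yields
\[
c_0\le Ka^2\big(mK2^Kn^{-\alpha'-\delta}+2\lambda B\big)=O\big((n^{-\delta}+n^{-\varepsilon/3})\log n\big),
\]
which is a contradiction.\qed

\paragraph{Upper bound in Theorem \ref{thm:pattern}.}
Fix $\delta\in(0,\alpha)$. To \emph{verify} a set of coordinates, each of $\lceil\log n\rceil$ fresh machines writes $\one\{x_j>a/2\}$ for every $j$ in the set, and the center takes majorities. Each bit is wrong with probability at most $n^{-r/4}$. So with probability $1-o(1)$, all coordinates in the set are classified correctly.

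The center maintains a set $U^*\subseteq\iota(V)$ of known vertices, which is initially empty. While $|U^*|<|V|$, it runs the following phase for each pair $(v,e)\in[|V|]\times[K]$ with $\psi_\alpha(v,e)\le\beta$. A \emph{candidate} is a set of $e$ coordinates, none contained in $U^*$, that covers exactly $v$ vertices outside $U^*$. There are at most $Cn^v$ candidates. A candidate \emph{passes} at a machine if the sum of its entries is at least $\tau\sqrt{2e\log n}$, where
\[
\tau=\min\{\sqrt v,\ \sqrt{re}+\sqrt{\alpha-\delta}\}.
\]
Each of $m=\lceil n^{(\tau-\sqrt{re})_+^2+\delta/2}\rceil$ fresh machines lists its passing candidates, up to a maximum of $\ell=\lceil2Cn^{v-\tau^2}\rceil$. After all pairs $(v,e)$ have been treated, the center verifies the listed coordinates and adds the vertices of the confirmed ones to $U^*$.

We show that $U^*$ grows. By \eqref{eq:beta} applied to $U=\iota^{-1}(U^*)$, for one of these pairs some candidate is contained in the support. It passes with probability
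\[
\Phi^c\big((\tau-\sqrt{re})\sqrt{2\log n}\big)=n^{-(\tau-\sqrt{re})_+^2-o(1)}.
\]
A candidate disjoint from the support passes with probability at most $n^{-\tau^2}$. By Markov's inequality, with probability at least $1/2$ fewer than $\ell$ such candidates pass. These two events involve disjoint coordinates, so they are independent. When both occur, the list contains a candidate that meets the support, whether or not the list was cut off. With probability $1-o(1)$ this happens at one of the $m$ machines, and a new vertex is found.

After at most $|V|$ phases we have $U^*=\iota(V)$. Verifying the coordinates contained in $U^*$ then identifies $\mu$. The protocol uses $O(n^{\alpha-\delta/2})\le M$ machines, and each pair $(v,e)$ costs $O(m\ell\log n)$ bits per phase. Checking the two cases in the definition of $\tau$ gives
\[
(\tau-\sqrt{re})_+^2+v-\tau^2\le\psi_{\alpha-\delta}(v,e)\le\beta+2\sqrt{rK\delta}.
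\]
As $\delta$ is arbitrary, $B^*\le n^{\beta+o(1)}$.\qed

\paragraph{Proof of Theorem \ref{thm:dict}.}
A $d\times s$ standard Gaussian matrix has norm above $\sqrt d+\sqrt s+t$ with probability at most $\exp(-t^2/2)$ \citep[Theorem II.13]{ds}. Represent the $w_j$ as normalized Gaussian vectors, take $t=2\sqrt{s\log n}$, and apply a union bound. Combined with the usual tail bound for inner products, this shows that with probability $1-o(1)$,
\begin{equation}\label{eq:rip}
\max_{i\ne j}|\langle w_i,w_j\rangle|\le C\sqrt{\frac{\log n}d},\qquad
\Big\|\sum_{j\in S}w_jw_j^\top\Big\|\le C\Big(1+\frac{|S|\log n}d\Big)\ \text{ for all }S\subseteq[n].
\end{equation}
Assume \eqref{eq:rip}, and let $\beta=\psi_\alpha(1,1)$.

For the lower bound, suppose that $\beta>0$ and $B\le n^{\min\{\gamma,\beta\}-\varepsilon}$. Define $\alpha',m,b,\delta$ as in the lower bound above, with $K=1$. Apply \eqref{eq:strong} to the uniform prior with $\theta_0=0$. Let $L_j=dP_{aw_j}/dP_0$, $\bar L=\frac1n\sum_jL_j$ and $\lambda=n^{1-\beta+\varepsilon/3}$. As in \eqref{eq:trunc}, $P_{aw_j}(L_j>\lambda)\le n^{-\alpha'-\delta}$. By \eqref{eq:rip},
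\[
\Big\|\frac1n\sum_jL_j\one\{L_j\le\lambda\}w_jw_j^\top\Big\|\le\frac1n\int_0^\lambda\Big\|\sum_{j:L_j>t}w_jw_j^\top\Big\|\,dt\le C\Big(\frac\lambda n+\frac{\bar L\log n}d\Big).
\]
Both $\E_0\tr A$ and $\E_0[\bar L\tr A]=\E\tr A$ are at most $b$. Therefore
\[
c_0\le m\,\E\|\mu\|^2_{A(x)}\le a^2\Big(mn^{-\alpha'-\delta}+CB\Big(\frac\lambda n+\frac{\log n}d\Big)\Big)\to0,
\]
which is a contradiction.

For the upper bound, let $\mu=aw_J$. In the first protocol, $\lceil\log n\rceil$ machines send all their entries, clipped to $[-n,n]$ and rounded to multiples of $1/d$. With probability $1-o(1)$, the average $\bar x$ of the messages satisfies $\langle w_j,\bar x\rangle=a\one\{j=J\}+O(1)$ for all $j$. This identifies $J$ with $n^{\gamma+o(1)}$ bits.

The second protocol is a single phase of the algorithm for Theorem~\ref{thm:pattern}, with $v=e=1$, with $\langle w_j,x\rangle$ in place of $x_j$, and with $\ell=\lceil n^{1-\tau^2+\delta}\rceil$ for an arbitrary $\delta\in(0,\alpha)$. The statistic $\langle w_J,x\rangle$ lies in $[\tau\sqrt{2\log n},\log n]$ with probability $n^{-(\tau-\sqrt r)_+^2-o(1)}$. Given any such value, by \eqref{eq:rip} each other statistic is Gaussian with mean $o(1)$ and variance at most one. The expected number of them that pass is then at most $n^{1-\tau^2+o(1)}=o(\ell)$. Hence with probability $1-o(1)$ some machine lists $J$, and verification singles it out. The cost is at most $n^{\beta+O(\sqrt\delta)}$.\qed

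\subsection{Proof of Theorem \ref{thm:risk}}\label{app:risk}
\paragraph{Lower bound.}
We use the van Trees inequality \citep{gill}. For a scalar parameter whose smooth prior density vanishes at the ends of its interval, it bounds the Bayes squared error from below by the reciprocal of the sum of the Fisher information of the prior and the expected Fisher information of the data.

Choose $K$ distinct positions uniformly at random. Give them independent amplitudes with density $2\sin^2(\pi(\vartheta-\mumin))$ on $[\mumin,\mumin+1]$, whose Fisher information is $4\pi^2$. Write $\mu=\theta_0+\vartheta e_J$, where $J$ is the first position. Note that $\theta_0\in\Theta$. By exchangeability, the Bayes risk is at least $K\,\E(\hat\mu_J-\vartheta)^2$.

Given all the coins $\omega$, machine $i$ uses an encoder $W_{i,\omega}$, and the messages are independent given $\mu$. Apply the van Trees inequality conditionally on $(\theta_0,J,\omega)$, and then Jensen's inequality. This gives
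\begin{equation}\label{eq:vt}
\sup_{\mu\in\Theta}\E\|\hat\mu-\mu\|^2\ge\frac K{4\pi^2+M\bar\Fi},\qquad\bar\Fi=\frac1M\sum_i\E\,[\Fi_{W_{i,\omega}}(\mu)]_{JJ}.
\end{equation}
Since $\bar\Fi\le1$, this proves the lower bound in (ii), and in (i) when $g=0$.

Suppose that $g>0$, and condition on $\theta_0$ and $\vartheta$. Let $\sigma^2=1/\log d$. Let $a_j(z)\in[0,1]$ be the $j$-th diagonal entry of the matrix \eqref{eq:Asigma} for $W_{i,\omega}$, averaged over $i$ and $\omega$. Put $z=\theta_0+\sqrt{1-\sigma^2}\,\xi$. By Lemma~\ref{lem:split} and the length constraint at $\theta_0$, we have $\sum_j\E a_j(z)\le2b$. As $J$ is uniform on at least $d/2$ positions,
\[
\E a_J(z)\le4b/d=4e^{-t^2/2},\qquad t=\sqrt{2(1-\gamma)\log d}.
\]
Adding $\vartheta e_J$ to $z$ shifts $\xi_J$ by $\vartheta'=\vartheta/\sqrt{1-\sigma^2}=(1+o(1))\mumin$, which is less than $t$ for large $d$. Change measure on the event that the shifted variable is at most $t$. Then
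\[
\E a_J(z+\vartheta e_J)\le\Phi^c(t-\vartheta')+e^{t\vartheta'-\vartheta'^2/2}\,\E a_J(z)\le5e^{-(t-\vartheta')^2/2}=d^{-g+o(1)},
\]
uniformly in $\theta_0$ and $\vartheta$. By \eqref{eq:split}, $\bar\Fi\le\sigma^{-2}d^{-g+o(1)}=d^{-g+o(1)}$. Since $\alpha>g$, Eq.~\eqref{eq:vt} gives the lower bound in (i).

\paragraph{Upper bound.}
Now define $t$ by $d\,\Phi^c(t)=b/\log^2d$. Each machine reports the indices and values of its entries above $t$, with the values rounded to multiples of $1/(dM)$. It reports at most $2b/\log^2d$ entries in expectation. With a standard prefix code for the integers, its expected message length is $O(b/\log d)\le b$.

Let $p=\Phi^c(t-\mumin)=d^{-g+o(1)}$. A support index is reported with probability at least $p$. Any other index is reported with probability $\Phi^c(t)=o(p)$, because $g<1-\gamma$. The center sets $\hat\mu_j=0$ unless $j$ receives at least $Mp/2$ reports, in which case it uses the estimate $\tilde\mu_j\in[\mumin,d]$ defined below. By Chernoff's bound, each index is misclassified with probability at most $e^{-Mp/8}$. Such errors contribute at most $d^3e^{-Mp/8}$ to the risk. This is $o(1/M)$ in (i), where $Mp$ grows polynomially. It is also $o(1/M)$ in (ii), where $p\to1$ and $M\ge30\log d$.

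The center removes the selection bias by inverting the function
\[
f(\vartheta)=\E\max\{\vartheta+Z,t\},\qquad Z\sim\Nor(0,1).
\]
This function is convex and increasing, with $f'(\vartheta)=\Phi^c(t-\vartheta)$. From the messages, the center computes a number $y_j$ within $1/(dM)$ of $\frac1M\sum_i\max\{x_{i,j},t\}$. It lets $\tilde\mu_j$ be the point of $[\mumin,d]$ whose $f$-value is closest to $y_j$.

Fix a support index $j$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}(\max\{x_{i,j},t\})\le f'(\mu_j)$. Since $Mf'(\mu_j)\ge Mp\ge1$, the rounding error is negligible, and
\[
\E\big(f(\tilde\mu_j)-f(\mu_j)\big)^2\le\E\big(y_j-f(\mu_j)\big)^2\le(1+o(1))f'(\mu_j)/M .
\]
Let $\kappa\ge p$ be the average of $f'$ on $[\mumin,\mu_j]$, with $\kappa=p$ if $\mu_j=\mumin$. By convexity, $|f(\vartheta)-f(\mu_j)|\ge\kappa|\vartheta-\mu_j|$ for all $\vartheta\ge\mumin$. Thus
\begin{equation}\label{eq:mse}
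\E(\tilde\mu_j-\mu_j)^2\le(1+o(1))\frac{f'(\mu_j)}{M\kappa^2}.
\end{equation}
In case (ii) we have $\kappa\to1$, and the right side is $(1+o(1))/M$.

For (i), we show that $\kappa\ge d^{-o(1)}f'(\mu_j)$. The Gaussian hazard rate at $z$ is at most $z_++1$, so $(\log f')'\le t+1$ on $[0,\infty)$. If $\mu_j-\mumin\le2t$, then integrating over the part of the interval within distance one of $\mu_j$ gives $\kappa\ge f'(\mu_j)e^{-t-1}/(2t)$. This suffices, as $t=O(\sqrt{\log d})$. If $\mu_j-\mumin>2t$, then $f'\ge1/2$ on the upper half of the interval, so $\kappa\ge1/4$. In both cases \eqref{eq:mse} is at most $d^{o(1)}/(Mp)=d^{\,g+o(1)}/M$. Summing over the support completes the proof.\qed

\end{document}
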